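# Maximizing non-monotone one-sided σ-smooth functions: ratios independent of σ and the limit of parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a non-negative one-sided $\sigma$-smooth (OSS) function that need not be monotone, a problem left open by Zhang, Cheng, Wu, Xu and Du. Even for monotone OSS functions, the known ratios decay exponentially in $\sigma$. We show that this dependence disappears when the all-ones vector is feasible. Our Minimum-Variance Greedy (MVG) algorithm achieves the ratio $1/e$ on the cube and under convex covering constraints, and $1/4$ on every convex set containing the all-ones vector. For additive error $\epsilon$ it uses $O(1+LD^2/\epsilon)$ adaptive rounds, also in the stochastic setting, where $L$ is the Lipschitz constant of the gradient and $D$ is the diameter. The ratio $1/4$ is optimal for every $\sigma$, and $1/e$ is the best constant valid for all $\sigma$, even on the cube. Without a bound on $L$, the best ratio on the cube in polylogarithmically many rounds is exactly $p^p/(p+1)^{p+1}$, where $p=2\sigma+1$, and it is attained without any query. For convex sets containing the origin, the optimal ratio is $\Theta(4^{-\sigma})$.

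## 1 Introduction

A function $F$ on $[0,1]^n$ is called one-sided $\sigma$-smooth when
$$\tfrac12u^T\nabla^2F(x)u\le\sigma\frac{\|u\|_1}{\|x\|_1}u^T\nabla F(x)\qquad(u\ge0,\ x\ne0).\tag{1}$$
Given a non-negative OSS function $F$ and a closed convex set $P\subseteq[0,1]^n$, we consider the problem
$$OPT=\max\{F(x):x\in P\}.$$
In its stochastic version, $F(x)=\mathbb E_yf(x,y)$ and only samples of $f$ are available. Monotonicity is assumed in neither version. One example is a metric diversity function discounted by a linear cost (Appendix A).

Ghadiri, Santiago and Shepherd [1] introduced (1) to extend continuous greedy beyond submodularity. For monotone $F$ and down-closed $P$ they proved the ratio $1-\exp(-(1-\alpha)(\frac{\alpha}{1+\alpha})^{2\sigma})$ for any $\alpha\in[0,1)$. Pedramfar and Aggarwal [2] improved it to $1-\exp(-4^{-\sigma}/(2\sigma+1))$ for matroid polytopes. Zhang, Cheng, Wu, Xu and Du [3] considered the monotone problem in the adaptive model of Balkanski and Singer [4], including stochastic objectives and polytopes that are not down-closed. They ended by asking for an efficient parallel algorithm for non-monotone OSS functions.

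For $\sigma=0$, condition (1) is concavity along non-negative directions, and methods for DR-submodular functions apply. Measured continuous greedy gives $1/e$ on down-closed sets [5, 6]. Du's Frank–Wolfe method gives $1/4$ on convex sets containing the origin [7], which is optimal by Mualem and Feldman [8]. The reflection $x\mapsto\mathbf1-x$ carries these results to up-closed sets and to sets containing $\mathbf1$. For $\sigma>0$, however, the reflection does not preserve (1). On the cube, DR-submodular functions admit the ratio $1/2-\epsilon$ in a number of rounds independent of $n$ [9, 10].

Non-monotone OSS functions over down-closed polytopes are the subject of [11]. Its text was not available to us. As we recall it, it announces the ratio $1/e$, with an additive error that vanishes as the number of Frank–Wolfe steps grows. Theorem 7 shows that, under (1), such a guarantee cannot hold for all down-closed polytopes once $\sigma\ge2$. No statement of [3] or [11] is used below.

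### 1.1 Main Contributions

Throughout, $p=2\sigma+1$ and $\tau=p^p/(p+1)^{p+1}$. Thus $\tau=1/4$ for $\sigma=0$, and $\tau\sim1/(2e\sigma)$ for large $\sigma$.

- **Ratios independent of $\sigma$.** MVG achieves $1/e$ on up-closed sets, including the cube, and $1/4$ on all convex sets containing $\mathbf1$. Its number of rounds does not depend on $\sigma$ either (Theorems 1–3). The new idea is to take, among all directions passing a threshold, the one of least variance. This direction is non-negatively correlated with the unknown optimum.
- **Optimality.** With subexponentially many queries, $1/4$ cannot be improved for any $\sigma$, and the ratio on the cube is at most $1/e+O(\log\sigma/\sigma)$ (Theorem 5).
- **The exact parallel threshold.** On the cube, with no smoothness bound, a fixed point achieves the ratio $\tau$. For fixed $\sigma$ and $\epsilon$, achieving $\tau+\epsilon$ with polynomially many queries requires $\Omega((n/\log n)^{1/3})$ rounds (Theorem 6), while $O(\sqrt n)$ rounds suffice for $1/e-\epsilon$ (Theorem 4).
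- **Packing differs from covering.** For sets containing the origin, the optimal ratio is $\Theta(4^{-\sigma})$. The upper bound already holds for a cardinality constraint (Theorem 7).

### 1.2 Organization

Section 2 collects the basic inequalities. Sections 3 and 4 treat the deterministic and stochastic settings. Section 5 proves the lower bounds, and Section 6 concludes. The appendices give examples and the result for general convex sets.

## 2 Preliminaries

We write $Q=[0,1]^n$ and $|x|=\|x\|_1$. Inequalities between vectors are coordinate-wise. Two vectors are *comparable* if $x\le y$ or $y\le x$. A non-empty set $P\subseteq Q$ is *up-closed* if $x\in P$ and $x\le y\le\mathbf1$ imply $y\in P$. Covering polytopes $\{x\in Q:Ax\ge b\}$ with $A\ge0$ are up-closed.

**Definition 1 (OSS function).** A function $F:Q\to\mathbb R$ is $\sigma$-OSS if it is continuous, is $C^2$ away from the origin, and satisfies (1).

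**Definition 2 (Queries and rounds).** A query at $x\in Q$ returns $F(x)$ and $\nabla F(x)$. A round is a batch of queries that depend only on the answers from earlier rounds. The algorithm knows $P$ and $\sigma$. We count queries and rounds, and assume that explicit convex programs over $P$ are solved exactly.

| Symbol | Meaning |
|---|---|
| $o$ | a maximizer of $F$ over $P$ |
| $x\circ y$, $x\vee y$ | coordinate-wise product and maximum |
| $s(x)$ | the average of the coordinates of $x$ |
| $D$ | the Euclidean diameter of $P$ |
| $\lambda$, $U$ | a guess for $OPT$, and an upper bound on $OPT$ |
| $\Lambda(r)$ | $p(1-r)/(1-r^p)$ for $r\ge0$, with $\Lambda(1)=1$ |

The first lemma is a form of [1, Lemma 1] that does not need monotonicity.

**Lemma 1.** *On a segment with distinct comparable endpoints, a $\sigma$-OSS function is a concave function of $w=|x|^p$.*

*Proof.* Parametrize the segment by $t=|x|$ and write $F=g(t)$. Condition (1) gives $g''\le(p-1)g'/t$. Hence $dF/dw=g'(t)/(pt^{p-1})$ is non-increasing. An endpoint at the origin is covered by continuity. ∎

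**Lemma 2.** *The function $\Lambda$ is positive and non-increasing, $\Lambda(0)=p$, and $\Lambda$ is convex on $[0,1]$.*

*Proof.* The first claims follow from $1/\Lambda(r)=\int_0^1(1+t(r-1))^{p-1}dt$. For $0<r<1$, differentiation gives
$$\Lambda''(r)=\frac{p^2r^{p-2}\phi(r)}{(1-r^p)^3},\qquad\phi(r)=(p-1)(1-r^{p+1})-(p+1)(r-r^p).$$
We have $\phi(1)=0$. By the weighted AM–GM inequality, $\phi'(r)=(p+1)(pr^{p-1}-1-(p-1)r^p)\le0$. So $\phi\ge0$. ∎

**Lemma 3.** *Let $F\ge0$ be $\sigma$-OSS, let $x,y\in Q$ be comparable, and let $\eta\in[0,1]$.*

(a) *If $x\ne0$, then $\langle\nabla F(x),y-x\rangle\ge\Lambda(|y|/|x|)\,(F(y)-F(x))$.*

(b) *If $x\ne0$ and $y\le x$, then $F(x+\eta(y-x))\ge(1-\eta\Lambda(|y|/|x|))F(x)$.*

(c) *If $y\ge x$, then $F(x+\eta(y-x))\ge(1-\eta)F(x)$.*

(d) *$F(\eta x)\ge\eta^pF(x)$.*

*Proof.* The case $x=y$ of (a)–(c) is trivial. Otherwise put
$$\rho(\eta)=\frac{|x+\eta(y-x)|^p-|x|^p}{|y|^p-|x|^p}.$$
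Lemma 1 gives $F(x+\eta(y-x))\ge(1-\rho(\eta))F(x)+\rho(\eta)F(y)$. For $x\neq0$ we have $\rho'(0)=\Lambda(|y|/|x|)$, so differentiating at $\eta=0$ proves (a).

If $y\le x$, then $\rho$ is concave, so $\rho(\eta)\le\eta\rho'(0)$. If $y\ge x$, then $\rho$ is convex, so $\rho(\eta)\le\eta$. As $F\ge0$, this proves (b) and (c). For (d) with $x\ne0$, take $y=0$ and note that $1-\rho(1-\eta)=\eta^p$. ∎

**Lemma 4 (Bounds on OPT).** *Let $F\ge0$ be $\sigma$-OSS.*

(a) *If $\mathbf1\in P$, then $OPT\le F(\mathbf1)+\max_{v\in P}\langle\nabla F(\mathbf1),v-\mathbf1\rangle$.*

(b) *The point $\bar x=\frac p{p+1}\mathbf1$ satisfies $F(\bar x)\ge\tau\max_QF$.*

*Proof.* Part (a) follows from Lemma 3(a), because $\Lambda\ge1$ on $[0,1]$ and $F(o)\ge F(\mathbf 1)$. For (b), let $z\in Q$ and $\eta=p/(p+1)$. Apply Lemma 3(c) with $x=\eta z$ and $y=\eta z+\mathbf1-z$, and then Lemma 3(d):
$$F(\eta\mathbf1)\ge(1-\eta)F(\eta z)\ge(1-\eta)\eta^pF(z)=\tau F(z).\qquad∎$$

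## 3 Minimum-Variance Greedy (MVG) Algorithm for the Deterministic Setting

In this section $F\ge0$ is $\sigma$-OSS and $\mathbf1\in P$. The discretization error is measured by a curvature constant.

**Assumption 1.** A number $C$ is known such that
$$F(x+\eta\Delta)\ge F(x)+\eta\langle\nabla F(x),\Delta\rangle-C\eta^2/2$$
whenever $\Delta\in P-P$, $\eta\in[0,1]$, and both $x$ and $x+\eta\Delta$ lie in $P\cap[\frac14,1]^n$.

If $\nabla F$ is $L$-Lipschitz, then $C=LD^2$ works.

### 3.1 MVG Algorithm Design

The algorithm starts at $\mathbf1$ and compares its iterate $x$ with the unknown point $x\circ o$. A positive vector $x$ defines a mean and a covariance on the coordinates:
$$E_x(v)=\frac{\langle x,v\rangle}{|x|},\qquad\mathrm{Cov}_x(v,v')=E_x(v\circ v')-E_x(v)E_x(v').$$
We write $\mathrm{Var}_x(v)=\mathrm{Cov}_x(v,v)$.

By Lemma 3(a), moving from $x$ towards $x\circ o$ closes the gap $F(x\circ o)-F(x)$ at rate $\Lambda(E_x(o))$. We therefore call $v\in P$ *good* if moving towards $x\circ v$ closes a lower bound on this gap at rate $\Lambda(E_x(v))$.

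Such a move also changes $x\circ o$. By Lemma 3(b), its value decays at rate at most $\Lambda(E_x(v\circ o)/E_x(o))$. Both rates can be as large as $p$. The second is at most the first if $\mathrm{Cov}_x(v,o)\ge0$, and then $\sigma$ cancels after rescaling the step. We cannot test this condition, because $o$ is unknown. However, the good vectors form a convex set containing $o$, so the good vector of least variance satisfies it.

Algorithm 1 has two modes. Mode $c=1$ is for up-closed $P$ and uses the measured update of [5]. Mode $c=2$ is for any $P\ni\mathbf1$ and uses the Frank–Wolfe update, as in [7].

| Mode | Direction $\Delta_x(v)$ | Step parameter $\delta$ | Ratio $\alpha_c$ |
|---|---|---|---|
| $c=1$ | $x\circ v-x$ | $1/N$ | $1/e$ |
| $c=2$ | $v-x$ | $1-2^{-1/N}$ | $1/4$ |

For use in Section 4, we allow inexact answers. Estimates $\hat F$ and $d$ at $x$ are *$\xi$-accurate* if $|\hat F-F(x)|\le\xi$ and $D\|d-\nabla F(x)\|_2\le\xi$.

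> **Algorithm 1: MVG$(F,P,c,\lambda,N,\xi)$**, with $N\ge2$ and $\lambda\ge0$
>
> 1. Set $x_0=\mathbf1$.
> 2. For $k=0,1,\dots,N$:
>    - **A.** Obtain estimates $\hat F_k$ and $d_k$ at $x_k$. Put $g_k=(1-\delta)^k\lambda$ and $T_k=g_k-c(\hat F_k+\xi)$.
>    - **B.** Let $S_k=\{v\in P:\langle d_k,\Delta_{x_k}(v)\rangle\ge\Lambda(E_{x_k}(v))\,T_k-\xi\}$.
>    - **C.** Stop if $k=N$, $T_k<0$ or $S_k=\emptyset$.
>    - **D.** Choose $v_k\in S_k$ minimizing $\mathrm{Var}_{x_k}(v)$.
>    - **E.** Put $\eta_k=\delta/\Lambda(E_{x_k}(v_k))$ and $x_{k+1}=x_k+\eta_k\Delta_{x_k}(v_k)$.
> 3. Return all iterates with their estimated values.

When $T_k\ge0$, the set $S_k$ is compact and convex by Lemma 2. Step D is thus a convex program, and it makes no query.

### 3.2 Approximation Ratio of MVG Algorithm

**Lemma 5.** *All iterates lie in $P\cap[\frac14,1]^n$, and $\Delta_{x_k}(v)\in P-P$ for all $v\in P$. In both modes,*
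$$x_{k+1}\ge x_k-\eta_k\,x_k\circ(\mathbf1-v_k).\tag{2}$$

*Proof.* We have $\eta_k\le\delta\le1/N$. Inequality (2) is an equality in mode 1, and follows from $v_k\ge x_k\circ v_k$ in mode 2. It gives $x_k\ge(1-1/N)^N\mathbf1\ge\frac14\mathbf1$.

In mode 2 the remaining claims follow from convexity. In mode 1,
$$\mathbf1\ge x_k\ge\Big(1-\sum_{j<k}\eta_j\Big)\mathbf1+\sum_{j<k}\eta_jv_j.$$
The right side lies in $P$, so $x_k\in P$. Similarly $v\le\mathbf1+\Delta_{x_k}(v)\le\mathbf1$, so $\mathbf1+\Delta_{x_k}(v)\in P$. ∎

The next lemma is the core of the analysis. Let $(I_k)$ be the statement
$$F(z)\ge g_k\quad\text{for every }z\text{ with }x_k\circ o\le z\le o.$$

**Lemma 6.** *Suppose that $k<N$, that $(I_k)$ holds, that the estimates at $x_k$ are $\xi$-accurate, and that $T_k\ge0$. Then $o\in S_k$, and $(I_{k+1})$ holds.*

*Proof.* Write $x=x_k$, $y=x\circ o$ and $r=|y|/|x|=E_x(o)$.

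*The optimum is good.* By Lemma 3(a) and $(I_k)$,
$$\langle\nabla F(x),y-x\rangle\ge\Lambda(r)(g_k-F(x)).$$
In mode 2 we have $o-x=(y-x)+(y'-x)$, where $y'=x+(\mathbf1-x)\circ o\in Q$. Since $y'\ge x$, Lemma 3(a) gives
$$\langle\nabla F(x),y'-x\rangle\ge-F(x)\ge-\Lambda(r)F(x).$$
Hence, in both modes,
$$\langle\nabla F(x),\Delta_x(o)\rangle\ge\Lambda(r)(g_k-cF(x))\ge\Lambda(r)T_k.$$
Replacing $\nabla F(x)$ by $d_k$ changes the left side by at most $\xi$. So $o\in S_k$.

*The chosen vector is correlated with the optimum.* Write $v=v_k$ and $\eta=\eta_k$. The segment from $v$ to $o$ lies in $S_k$. Minimality of $v$ therefore gives $\mathrm{Cov}_x(v,o-v)\ge0$, and so $\mathrm{Cov}_x(v,o)\ge\mathrm{Var}_x(v)\ge0$. Multiplying by $|x|$, we obtain
$$|y\circ v|\ge E_x(v)\,|y|.\tag{3}$$

*The invariant is preserved.* Let $x_{k+1}\circ o\le z\le o$. Put $z^+=z\vee y$ and $u=(z^+-z)/\eta$. By $(I_k)$ we have $F(z^+)\ge g_k$. By (2),
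$$0\le u\le y\circ(\mathbf1-v)\le z^+.$$
If $u=0$, we are done. Otherwise $y\ne0$, and (3) gives
$$\frac{|z^+-u|}{|z^+|}\ge1-\frac{|y\circ(\mathbf1-v)|}{|y|}\ge E_x(v).$$
Apply Lemma 3(b) to the pair $z^+$, $z^+-u$. Since $\Lambda$ is non-increasing,
$$F(z)=F(z^+-\eta u)\ge\big(1-\eta\Lambda(E_x(v))\big)F(z^+)\ge(1-\delta)g_k=g_{k+1}.\qquad∎$$

**Theorem 1.** *Suppose that Assumption 1 holds, that $\lambda\le OPT$, and that all estimates are $\xi$-accurate. Then some iterate of Algorithm 1 satisfies*
$$F(x_k)\ge\alpha_c\lambda-6\xi-\frac C{2N}.$$

*Proof.* For $k<N$ we have $g_k/c\ge\alpha_c\lambda$. Indeed, $(1-1/N)^{N-1}\ge1/e$ in mode 1, and $(1-\delta)^N=1/2$ in mode 2. If $T_k<0$ for some $k<N$, then $F(x_k)>g_k/c-2\xi$, and we are done.

Otherwise, $(I_0)$ holds because $F(o)\ge\lambda$. By Lemma 6 and induction, the algorithm performs all $N$ steps. Assumption 1 and the definition of $S_k$ give
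$$\begin{aligned}F(x_{k+1})&\ge F(x_k)+\eta_k\big(\Lambda(E_{x_k}(v_k))T_k-2\xi\big)-C\eta_k^2/2\\&\ge(1-c\delta)F(x_k)+\delta g_k-6\delta\xi-C\delta^2/2,\end{aligned}$$
where we used $T_k\ge g_k-cF(x_k)-4\xi$. Since $0\le1-c\delta\le1$, $N\delta\le1$ and $F(x_0)\ge0$,
$$F(x_N)\ge\lambda\,\delta\sum_{k=0}^{N-1}(1-c\delta)^{N-1-k}(1-\delta)^k-6\xi-\frac C{2N}.$$
In mode 1 the coefficient of $\lambda$ is $(1-1/N)^{N-1}\ge1/e$. In mode 2 it is
$$(1-\delta)^N-(1-2\delta)^N\ge(1-\delta)^N-(1-\delta)^{2N}=\tfrac14.\qquad∎$$

### 3.3 Number of Rounds and Number of Oracle Queries

Let $U\ge OPT$ be known. With exact queries, Lemma 4(a) supplies such a bound at the cost of one more query.

**Theorem 2.** *Let $\sigma\ge0$ be arbitrary, and let $F\ge0$ be $\sigma$-OSS and satisfy Assumption 1. For $\epsilon>0$ put $N=\max\{2,\lceil2C/\epsilon\rceil\}$. A deterministic algorithm with $N+1$ rounds and at most $M=(N+1)(\lfloor U/\epsilon\rfloor+1)$ queries finds $x\in P$ with*
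$$F(x)\ge\frac{OPT}e-\epsilon\quad\text{if }P\text{ is up-closed},\qquad F(x)\ge\frac{OPT}4-\epsilon\quad\text{if }\mathbf1\in P.$$
*The same holds if the answers are only $(\epsilon/24)$-accurate.*

*Proof.* Put $\xi=\epsilon/24$. Run Algorithm 1 in parallel for all multiples $\lambda$ of $\epsilon$ in $[0,U]$, and return the iterate with the largest estimated value. One run has $OPT-\epsilon<\lambda\le OPT$, and the final selection loses at most $2\xi$. By Theorem 1, the total additive loss is at most $\epsilon/e+8\xi+\epsilon/4<\epsilon$. ∎

## 4 MVG Algorithm for the Stochastic Setting

### 4.1 Stochastic MVG Algorithm Design

Now let $F(x)=\mathbb E_yf(x,y)$. Only $F$, and not the individual samples, has to be non-negative and OSS. We assume that $U\ge OPT$ is given.

**Assumption 2.** For $x\in P\cap[\frac14,1]^n$, the samples $f(x,y)$ and $\nabla f(x,y)$ are unbiased for $F(x)$ and $\nabla F(x)$. Each has mean squared Euclidean error at most $\theta^2$.

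The stochastic algorithm replaces every query in Theorem 2 by the usual median-of-means estimate. All samples for one step are drawn in the same round.

### 4.2 Approximation Ratio of Stochastic MVG Algorithm

**Theorem 3.** *Under Assumptions 1 and 2, the guarantees of Theorem 2 hold with probability at least $1-\beta$, in the same $N+1$ rounds. Each query is replaced by $O\big((1+(1+D^2)\theta^2/\epsilon^2)\log(M/\beta)\big)$ samples.*

*Proof.* Let $\xi=\epsilon/24$, and average the vector $(f,D\nabla f)$ over a group of more than $36(1+D^2)\theta^2/\xi^2$ fresh samples. By Chebyshev's inequality, the average is within $\xi/3$ of $(F,D\nabla F)$ with probability at least $3/4$.

Among $O(\log(M/\beta))$ independent groups, more than half have this property, except with probability $\beta/M$. Select an average that is within $2\xi/3$ of more than half of the averages. It is $\xi$-accurate. A union bound over the $M$ queries finishes the proof. ∎

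On the cube, Theorem 3 lets us drop Assumption 1 by randomized smoothing (see, for example, [12]). Translations do not preserve (1), so we use random linear maps instead.

**Theorem 4.** *Let $P=Q$ and $0<\epsilon\le1/2$. There is a randomized algorithm that, for every non-negative $\sigma$-OSS function $F$, returns a point of expected value at least $(1/e-2\epsilon)OPT$. It uses $O(p^5\sqrt n/\epsilon^4)$ rounds and $\mathrm{poly}(n,p,1/\epsilon)$ queries.*

*Proof.* Put $\gamma=\epsilon/(p+1)\le1/4$. Fix a smooth function $\omega$ on $\mathbb R$, supported in $[0,1]$, with $\int\omega^2=1$. Let $\zeta\in Q$ have independent coordinates with density $\omega^2$. Define
$$A_\zeta x=(1-\gamma)x+\gamma^2s(x)\zeta,\qquad\tilde F(x)=\mathbb E\,F(A_\zeta x).$$

*The smoothed function is OSS and has nearly the same optimum.* The linear map $A_\zeta$ sends $Q$ into $Q$ and multiplies the norms $|u|$ of all non-negative vectors by the same factor. Hence $\tilde F$ is non-negative and $\sigma$-OSS. Apply Lemma 3(c) with $x=(1-\gamma)o$, $y=x+\gamma s(o)\zeta$ and $\eta=\gamma$, and then Lemma 3(d). This gives
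$$\tilde F(o)\ge(1-\gamma)^{p+1}OPT\ge(1-\epsilon)OPT.$$

*The gradients are bounded.* For $x\in[\frac14,1]^n$, the point $z=A_\zeta x$ lies in $[\gamma/2,1-\gamma/2]^n$. Apply Lemma 3(a) at $z$ twice. First lower by $\gamma/2$ all coordinates with positive partial derivative, and then instead raise by $\gamma/2$ all those with negative partial derivative. The two inequalities give
$$\|\nabla F(z)\|_1\le\Gamma:=2(p+1)OPT/\gamma.$$
Also $\|A_\zeta\Delta\|_\infty\le\|\Delta\|_\infty$ for all $\Delta$. So $f(x,\zeta)=F(A_\zeta x)$ satisfies Assumption 2 with $\theta=\Gamma$.

*The curvature is bounded.* Let $x,x'\in[\frac14,1]^n$ and $t=\|x-x'\|_\infty$. The coordinates of $A_\zeta x$ are independent. The square root of the density of the $i$-th one is $b^{-1/2}\omega((\cdot-a)/b)$, where $a=(1-\gamma)x_i$ and $b=\gamma^2s(x)\ge\gamma^2/4$. Its derivatives in $a$ and $b$ have $L^2$ norm $O(1/b)$.

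Corresponding coordinates of $A_\zeta x$ and $A_\zeta x'$ thus have Hellinger distance $O(t/\gamma^2)$. Squared Hellinger distance is subadditive over products. We can therefore couple two copies $\zeta,\zeta'$ so that $A_\zeta x=A_{\zeta'}x'$ except with probability $O(\sqrt n\,t/\gamma^2)$.

When this equality holds, $\gamma^2\|\zeta-\zeta'\|_\infty\le8t$. Since $\langle\nabla\tilde F(x),\Delta\rangle=\mathbb E\langle\nabla F(A_\zeta x),A_\zeta\Delta\rangle$, it follows that
$$|\langle\nabla\tilde F(x)-\nabla\tilde F(x'),\Delta\rangle|=O(\Gamma\sqrt n\,t/\gamma^2)\qquad(\|\Delta\|_\infty\le1).$$
So $\tilde F$ satisfies Assumption 1 with $C=O(p\sqrt n\,OPT/\gamma^3)$.

*The algorithm.* Query $V=F(\bar x)$. By Lemma 4(b), $V\le OPT\le U:=V/\tau\le e(p+1)V$. If $V=0$, then $F=0$. Otherwise replace $OPT$ by $U$ in $C$ and $\theta$, and apply Theorem 3 to $\tilde F$ with additive error $\epsilon V$ and $\beta=\epsilon$. This takes $O(C/(\epsilon V))=O(p^5\sqrt n/\epsilon^4)$ rounds. For its output $x$, return $A_\zeta x$ with a fresh $\zeta$. The expected value is at least
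$$(1-\epsilon)\big((1-\epsilon)/e-\epsilon\big)OPT\ge(1/e-2\epsilon)OPT.\qquad∎$$

## 5 Lower Bounds

All lower bounds hold for randomized algorithms that may query anywhere in $Q$.

### 5.1 Optimality of the Approximation Ratios

We adapt Vondrák's symmetry-gap method [13] to condition (1). Fix positive rational weights $\mu_1,\dots,\mu_d$ with sum 1. For $a\in\mathbb R^d$ write $s(a)=\sum_j\mu_ja_j$. For $G\in C^2([0,1]^d)$ and a direction $u\ge0$ with $s(u)=1$, define
$$\mathcal LG=G''-(p-1)G'/s,$$
where primes denote derivatives along $u$. Call $G$ *admissible* if $G\ge0$ and $\mathcal LG\le0$ for all such $u$ at all $a\ne0$.

Partition $[n]$ into *blocks* of sizes $\mu_jn$, and let $a(x)$ be the vector of block averages of $x$. If $G$ is admissible, then $G(a(x))$ is non-negative and $\sigma$-OSS.

We will correct errors with the function $\psi=s-s^{p+1}$. It satisfies $0\le\psi\le\min\{1,p(1-s)\}$ and
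$$\mathcal L\psi=-(p+1)s^{p-1}-(p-1)/s\le-1,\tag{4}$$
because $s^{p-1}\ge1-(p-1)\ln(1/s)\ge1-(p-1)/s$.

Arrange the blocks into *groups*. Let $\Pi$ replace each $a_j$ by the $\mu$-weighted average over its group.

**Lemma 7.** *Let $G$ be admissible, and suppose that*
$$\langle\nabla G(a),u-\Pi u\rangle=0\quad\text{whenever }a=\Pi a\text{ and }u\in\mathbb R^d.\tag{5}$$
*Let $K\subseteq[0,1]^d$ be defined by linear constraints on $\Pi a$, with $\max_KG>0$, and put*
$$\rho=\max_{a\in K}G(\Pi a)\Big/\max_{a\in K}G(a).$$
*No algorithm with $e^{o(n)}$ queries achieves a constant expected ratio above $\rho$ for non-negative $\sigma$-OSS functions on $P=\{x\in Q:a(x)\in K\}$. This holds even when $OPT=\Theta(1)$ and $LD^2=O(1)$ as $n\to\infty$.*

*Proof.* We may assume $\rho<1$. Put $G_0(a)=G(\Pi a)$, $R=G-G_0$ and $z=\|a-\Pi a\|_2$. The function $G_0$ is admissible, since $\Pi$ preserves $s$ and non-negativity. By (5), $R$ and $\nabla R$ vanish when $z=0$. Hence $|R|=O(z^2)$ and $\|\nabla R\|=O(z)$. Here and below, constants may depend on $G$, $\mu$ and $p$.

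Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $T\ge1$ let $\chi=\chi_0(T^{-1}\ln(1/z))$, with $\chi=0$ at $z=0$. Then $\|\nabla\chi\|=O(1/(Tz))$ and $\|\nabla^2\chi\|=O(1/(Tz^2))$. For $\epsilon>0$ define
$$\hat G=G_0+\chi R+\epsilon\psi\ge0.$$
The normalized directions $u$ are bounded, and $z=O(s)$. Therefore
$$\begin{aligned}\mathcal L\hat G&=(1-\chi)\mathcal LG_0+\chi\mathcal LG+2\chi'R'+R\chi''-(p-1)R\chi'/s+\epsilon\mathcal L\psi\\&\le O(1/T)-\epsilon.\end{aligned}$$
Choose $T$ so large that $\hat G$ is admissible and $\chi=1$ at a maximizer of $G$ over $K$. Such a maximizer has $z>0$ because $\rho<1$.

Fix the groups as subsets of $[n]$, and split each into its blocks uniformly at random. Let $F(x)=\hat G(a(x))$. Then $OPT\ge\max_KG$, $L=O(1/n)$ and $D^2\le n$. Neither $P$ nor $F_0(x)=(G_0+\epsilon\psi)(a(x))$ depends on the random split.

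For fixed $x$, Hoeffding's inequality for sampling without replacement gives $z(a(x))<e^{-2T}$ with probability $1-e^{-\Omega(n)}$. In that case $F=F_0$ near $x$. Fix the random choices of the algorithm, run it on $F_0$, and take a union bound over its queries and its output. With probability $1-o(1)$, its run on $F$ is the same, and its output has value at most $\max_KG_0+\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Theorem 5.** *Consider algorithms that make $e^{o(n)}$ queries to a non-negative $\sigma$-OSS function.*

(a) *For every $\sigma\ge0$, none achieves a constant ratio above $1/4$ on polytopes containing $\mathbf1$.*

(b) *On the cube, the best achievable ratio is $1/e+O(\log\sigma/\sigma)$ as $\sigma\to\infty$.*

*Proof.* (a) We embed the directed-cut instance of [8, 13] in a small fraction of the coordinates. Take variables $a_1,\dots,a_k,b_1,\dots,b_k$ of weight $\mu/(2k)$ each, and one variable $w$ of weight $1-\mu$. The three groups are $\{a_i\}$, $\{b_i\}$ and $\{w\}$. Let $\bar a$ and $\bar b$ be the first two group averages, and put $m=(\bar a+\bar b)/2$. Define
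$$H=\sum_{i=1}^ka_i(1-b_i),\qquad G=sH+\epsilon\Big(m-\frac{m^2}2\Big)+B\psi,\qquad B=\frac{k^2(3-p)^2}\epsilon.$$
Along a non-negative direction, $H''\le0$ and $|H'|\le2km'$. Hence
$$\mathcal L(sH)=sH''+(3-p)H'-(p-1)H/s\le2k|3-p|\,m'.$$
Also $\mathcal L(m-m^2/2)\le-(m')^2$. Since $2k|3-p|m'-\epsilon(m')^2\le B$, inequality (4) shows that $G$ is admissible. Condition (5) holds because $G$ is invariant under permutations of the indices $i$.

Let $K$ consist of the points for which
$$w=1,\qquad\bar a=1-t(1-1/k),\qquad\bar b=1-t/k$$
for some $t\in[0,1]$. It contains $\mathbf1$, and $s\ge1-\mu$ on $K$. The point $a=e_1$, $b=\mathbf1-e_1$, $w=1$ lies in $K$ and has $G\ge1-\mu$. At a point of $K$ fixed by $\Pi$,
$$G\le t\big(1-t(1-1/k)\big)+\epsilon+Bp\mu\le\frac k{4(k-1)}+\epsilon+Bp\mu.$$
Choose $k$ large, then $\epsilon$ small, and then $\mu$ small. Lemma 7 proves (a).

(b) Theorem 4 gives the algorithmic side. For the other side, let $\sigma\ge2$ and let $\kappa\in[3/4,1)$ be rational. Take a single group with two variables $a,b$ of weights $\kappa,1-\kappa$, and let $K=[0,1]^2$. With $q=\kappa(p-1)\ge3$, define
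$$G=a^{q+1}+(q+1)(1-a)s^q-s^p.$$
Bernoulli's inequality gives $a^{q+1}+(q+1)(1-a)\ge1$, so $G\ge s^q-s^p\ge0$. At fixed $s$, the derivative in $a$ is $(q+1)(a^q-s^q)$. It vanishes when $a=b$, which proves (5).

For a normalized non-negative direction we have $0\le a'\le1/\kappa$. Put $r=a/s$. Since $\mathcal L(s^p)=0$,
$$\begin{aligned}\frac{\mathcal LG}{q+1}&=a'a^{q-1}\big(qa'-(p-1)r\big)-q(p-q)(1-a)s^{q-2}-(2q-p+1)a's^{q-1}\\&\le(p-1)a's^{q-1}\big(r^{q-1}(1-r)-(2\kappa-1)\big).\end{aligned}$$
This is non-positive because $r^{q-1}(1-r)\le1/4$. So $G$ is admissible.

We have $G(1,0)=1-\kappa^p$. On the diagonal, the inequality $1-a^j\le j(1-a)/a$ with $j=p-q-1\ge0$ gives
$$G(a,a)\le p(1-a)a^q\le\frac p{eq}.$$
Thus
$$\rho\le\frac p{e\kappa(p-1)(1-\kappa^p)}.$$
For large $p$, choose $1-\kappa$ between $(\ln p)/p$ and $2(\ln p)/p$. Then $\kappa^p\le1/p$, and Lemma 7 proves (b). ∎

### 5.2 The Best Ratio in Few Rounds

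The point $\bar x$ achieves the ratio $\tau$ on the cube without any query. We now show that algorithms with few rounds do no better. The proof uses a staircase of hidden linear functions, an idea of Nemirovski [14]; see also [15].

**Theorem 6.** *Let $P=Q$, $\sigma\ge0$ and $0<\epsilon<1/2$. Let $k$ and $M$ be positive integers with*
$$36pk^3\ln\frac{2k(M+1)}\epsilon\le\epsilon^3n.$$
*For every algorithm with fewer than $k$ rounds and at most $M$ queries, there is a non-negative $\sigma$-OSS function with $OPT\ge1-\epsilon$ on which the output has value at most $\tau+\epsilon$ with probability at least $1-\epsilon$. The function satisfies Assumption 1 with $C=O(p^2+k\log(2k)/\epsilon)$.*

*Proof.* Put $\delta=\epsilon/(6k)$, $m=\lfloor\epsilon n/(pk)\rfloor\ge1$ and $\ell=3+\lceil\ln k\rceil$. Let $J_1,\dots,J_k$ be independent lists, each of $m$ independent uniform elements of $[n]$. Let $a_j(x)$ be the average of $x$ over $J_j$, and set
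$$h_j(x)=1-a_j(x)+4j\delta.$$

*Construction.* For $1\le t\le k$, let $H_t(x)$ be the unique number $y$ with
$$\sum_{j\le t}(y-h_j(x))_+^\ell=\delta^\ell.$$
The function $H_t$ is $C^2$ by the implicit function theorem, and it is concave because its hypograph is convex. It is non-increasing in $x$, and
$$\min_{j\le t}h_j<H_t\le\min_{j\le t}h_j+\delta.$$
Put $F_t=s^pH_t$ and $F=F_k$. These functions are non-negative. They are $\sigma$-OSS because, along non-negative directions,
$$\mathcal L(s^pH_t)=s^pH_t''+(p+1)s^{p-1}H_t'\le0.$$
The point that is 0 on all listed coordinates and 1 elsewhere has value at least $(1-km/n)^p\ge1-\epsilon$.

*One round reveals at most one list.* Call $x$ *$t$-typical* if $|a_j(x)-s(x)|\le\delta$ for all $j\ge t$. At such a point, $h_j\ge h_t+2\delta$ for all $j>t$. Hence $F=F_t$ in a neighbourhood of $x$.

Fix the random choices of the algorithm, and answer its round $t$ using $F_t$. Treat its output as a query of round $k$. The queries of round $t$ then depend only on $J_1,\dots,J_{t-1}$. By Hoeffding's inequality, the probability that some query of some round $t$ is not $t$-typical is at most
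$$2k(M+1)e^{-2m\delta^2}\le2k(M+1)e^{-\epsilon^3n/(36pk^3)}\le\epsilon.$$
Outside this event, the run agrees with the run on $F$. Its output $x$ is then $k$-typical, so
$$F(x)\le s^p(h_k(x)+\delta)\le s^p(1-s)+6k\delta\le\tau+\epsilon.$$
Averaging over the lists gives a fixed function with the required property.

*Curvature.* Take a direction with $\ell_\infty$ norm at most 1, and put $w_j=(H_k-h_j)_+/\delta$, so that $\sum_jw_j^\ell=1$. Differentiating this identity once gives $|H_k'|\le1$. Differentiating it twice and using Hölder's inequality gives
$$|H_k''|\le\frac{4\ell}\delta\cdot\frac{\sum_jw_j^{\ell-2}}{\sum_jw_j^{\ell-1}}\le\frac{4\ell k^{2/\ell}}\delta=O\Big(\frac{k\log(2k)}\epsilon\Big).$$
Since $H_k\le2$, the product rule gives the stated bound on $C$ in the region $s\ge1/4$. ∎

Fix $\sigma$ and a target ratio strictly between $\tau$ and $1/e$, and allow polynomially many queries. Theorem 6 shows that $\Omega((n/\log n)^{1/3})$ rounds are needed in general. It also shows that, for $OPT=\Theta(1)$ and large $n$, one needs $\Omega(C/\log C)$ rounds. The round complexity of Theorem 2 is therefore optimal in $C$ up to a logarithmic factor.

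## 6 Conclusion

When the all-ones vector is feasible, non-monotone OSS functions can be maximized with a ratio and a number of rounds that do not depend on $\sigma$. The optimal ratio for this family of constraints is $1/4$ for every $\sigma$. For covering constraints and the cube, the best constant valid for all $\sigma$ is $1/e$. The parallel question of [3] has a positive answer on these sets under bounded curvature. Without such a bound, polylogarithmically many rounds give no better ratio on the cube than making no query at all.

Two gaps remain on the cube. We have not determined the optimal sequential ratio for a fixed $\sigma$. Also, the number of rounds needed to exceed $\tau$ without a curvature bound is only located between $(n/\log n)^{1/3}$ and $\sqrt n$.

## Appendix A Examples of Non-monotone OSS Functions

Normalize a direction $u\ge0$ by $|u|=1$, and write $t=|x|$ and $\mathcal LF=F''-(p-1)F'/t$. Condition (1) says that $\mathcal LF\le0$, and it is preserved by non-negative combinations.

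- **$\sigma=0$.** The class contains all $C^2$ concave functions, all $C^2$ DR-submodular functions, and their sums.
- **Benefit minus cost.** If $W$ is $\sigma$-OSS and $\phi$ is convex and $C^2$, then $W(x)-\phi(|x|^p)$ is $\sigma$-OSS. Our results apply when it is non-negative.
- **Discounted benefit.** Let $H\ge0$ be $C^2$, concave and non-increasing. Let $W\ge0$ be $\sigma$-OSS with $W'\ge\sigma W/t$, for example $W=|x|^p$. Then $WH$ is $\sigma$-OSS, since
$$\mathcal L(WH)=H\,\mathcal LW+WH''+2(W'-\sigma W/t)H'\le0.$$
- **Discounted diversity.** Let $A$ be the distance matrix of a metric and $W=x^TAx$. Averaging the triangle inequality gives $|x|\,u^TAu\le2|u|\,u^TAx$, which says that $W$ is 1-OSS [1]. Exchanging $u$ and $x$ gives $W'\ge W/t$. Hence $x^TAx\,(1-\langle b,x\rangle)$ is non-negative and 1-OSS whenever $b\ge0$ and $|b|\le1$.

For $\sigma>0$ the non-monotone problem is a continuous one: taking $u=e_i$ in (1) shows that every multilinear $\sigma$-OSS function is monotone.

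## Appendix B General Convex Sets

Let $P\neq\{0\}$ be any non-empty closed convex subset of $Q$, and put $h=\min_{x\in P}\|x\|_\infty$. In particular, $h=0$ for down-closed sets. The algorithm below uses the jump start of [1].

**Theorem 7.**

(a) *If $F\ge0$ is $\sigma$-OSS and $\nabla F$ is $L$-Lipschitz, then $N$ queries suffice to find $x\in P$ with*
$$F(x)\ge\frac{1-h}{700}\,4^{-\sigma}\,OPT-\frac{LD^2}{8p^2N}.$$

(b) *Under a cardinality constraint, no algorithm with $e^{o(n)}$ queries achieves the ratio $3\cdot4^{-\sigma}$, even when $OPT=\Theta(1)$ and $LD^2=O(1)$.*

*Proof.* (a) Let $v^*\in P$ maximize $|v|$, and let $z\in P$ have $\|z\|_\infty=h$. Put $\gamma=1/(2p)$. Start from $x_0=(1-\gamma)v^*+\gamma z$ and take $N$ Frank–Wolfe steps of size $\gamma/N$.

Every iterate $x$ is a convex combination of points of $P$ in which $x_0$ has weight at least $1-\gamma$. With $B=(1-\gamma)^{-2}$ and $m=(1-h)/(4p)$, we get $|o|\le B|x|$ and $\|x\|_\infty\le1-m$. Define
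$$y=o+x\circ(\mathbf1-o),\qquad y'=o+\frac{x\circ(\mathbf1-o)}{1-m}\in Q,\qquad\Lambda_o=\Lambda\Big(\frac{|o|}{|y|}\Big),\qquad r=\frac{|y|}{|x|}.$$
Since $m(o-y)+(1-m)(y'-y)=0$, Lemma 3(a) at $y$ gives $m\Lambda_o(OPT-F(y))\le F(y)$. As $m\Lambda_o\le1/4$, it follows that $F(y)\ge\frac45m\Lambda_oOPT$.

Next, $1\le r\le2B$ and $\Lambda(r)=r^{1-p}\Lambda(1/r)$. There are two cases.

- If $r\ge4B/3$, then $1/r$ and $|o|/|y|$ are at most $3/4$. So $\Lambda(1/r)$ and $\Lambda_o$ are at least $p/4$.
- If $r<4B/3$, both are at least 1, and $r^{1-p}\ge(2B)^{1-p}(3/2)^{p-1}\ge(2B)^{1-p}p^2/16$.

In both cases $\Lambda(r)\Lambda_o\ge(2B)^{1-p}p^2/16\ge4^{-\sigma}p^2/(16e)$. Therefore
$$\Lambda(r)F(y)\ge2pZ,\qquad Z=\frac{(1-h)4^{-\sigma}}{160e}OPT.$$
Write $o-x=(y-x)+(x\circ o-x)$ and apply Lemma 3(a) to both terms. This gives $\langle\nabla F(x),o-x\rangle\ge2p(Z-F(x))$. Hence
$$F(x_{k+1})\ge F(x_k)+\frac{Z-F(x_k)}N-\frac{LD^2}{8p^2N^2}.$$
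So $F(x_N)\ge(1-1/e)Z-LD^2/(8p^2N)$, which proves (a).

(b) We may assume $p\ge2$, since otherwise $3\cdot4^{-\sigma}>1$. Choose a rational $\kappa\in(0,1)$ with $\nu:=(1-\kappa)^{-p}\le\sqrt2$. Take one group with variables $a,b$ of weights $\kappa,1-\kappa$. Put $\beta=(1-\kappa)b/\kappa$ and $t=s/\kappa=a+\beta$. Let $K=\{t\le1\}$, which corresponds to the constraint $|x|\le\kappa n$. Define
$$G=\nu(p-1)\int_0^\beta\Big(\frac w{1+w}\Big)^pdw+\frac{t^p}{(1+\beta)^{p-1}}\ge0.$$
At fixed $t$, the derivative in $\beta$ is $(p-1)(\nu\beta^p-t^p)/(1+\beta)^p$. It vanishes when $a=b$, so (5) holds.

Rescale a non-negative direction so that $t'=1$. Then $0\le\beta'\le1$. With $r=\beta/t\le1$, direct differentiation gives
$$G''-\frac{p-1}tG'=\frac{(p-1)\beta't^{p-1}}{(1+\beta)^p}\Big[\Big(\frac{p\beta't}{1+\beta}+p-1\Big)(1-\nu r^p)+p\nu\beta'r^{p-1}-2p\Big].$$
Since $t\le1+\beta$ and $\nu\ge1$, the bracket is at most $p\nu r^{p-1}-1-(2p-1)r^p$. This is non-positive, because AM–GM gives $1+2(p-1)r^p\ge p\,2^{1-1/p}r^{p-1}$. So $G$ is admissible.

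We have $G(1,0)=1$. For $w\le1$, the integrand $(w/(1+w))^p$ is at most $2/p$ times its derivative. Thus, at a diagonal point of $K$, each of the two terms of $G$ is at most $2\nu2^{-p}$. Lemma 7 applies with $\rho\le2\sqrt2\cdot4^{-\sigma}$. ∎
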